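# Convergence Analysis of a Weighted Barrier Decomposition Algorithm without Exact Recourse Solutions for Two-Stage and Multistage Stochastic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mehrotra and Özevin [7] proved a bound of $O(\sqrt N\ln(\mu_0/\epsilon))$ first-stage iterations, with $N=K(n+\hat n)$, for two-stage stochastic linear programs with $K$ equally likely scenarios and stage dimensions $n$ and $\hat n$. Their analysis requires exact second-stage solutions, and it removes $K$ only under a probabilistic assumption. We give a deterministic algorithm for the same weighted central path that needs neither assumption, and we count the steps taken in every stage. From a centered starting point, with the scenarios processed in parallel, it takes $O(\sqrt{n\hat n}\,\ln^7N\,\ln(N\mu_0/\epsilon))$ steps in all. A step consists of a few matrix products and scalar integrals. For a fixed number of stages with dimensions $n_1,\dots,n_\tau$, the bound is $\sqrt{n_1\cdots n_\tau}$ times logarithmic factors. Under uniform boundedness and strict feasibility assumptions we also prove a bound that is polylogarithmic in $1/\epsilon$ and does not depend on the number of scenarios or on their probabilities. The analysis replaces self-concordance by a property that is preserved under both expectation and partial minimization.

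**Key Words:** Two-stage and multistage stochastic programming, nested decomposition, weighted barrier, Gaussian smoothing, parallel complexity

## 1. Introduction

Zhao [13] showed that log-barrier decomposition solves a two-stage stochastic linear program in $O(\sqrt{n+K\hat n}\,\ln(\mu_0/\epsilon))$ first-stage Newton iterations. Here $n$ and $\hat n$ are the dimensions of the two stages, $K$ is the number of scenarios, $\mu_0$ is the initial barrier parameter, and $\epsilon$ is the accuracy. Chen and Mehrotra [1] treated multistage convex problems, with a barrier parameter that again adds up over the scenarios.

Mehrotra and Özevin [7] analyzed the weighted barrier decomposition algorithm (WBDA), in which each second-stage barrier is multiplied by its probability. For equally likely scenarios their best bound is $O(\sqrt{K(n+\hat n)}\,\ln(\mu_0/\epsilon))$ first-stage iterations [7, Theorem 8.1]. Under a moment assumption on the scenario Hessians, $K$ is replaced by a parameter $\tilde K$. This parameter is as large as $K$ when a single scenario carries all the recourse curvature in some direction. Both bounds assume that every second-stage centering problem is solved exactly, and neither counts that work. The removal of this assumption is left open in [7, Section 9].

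When all stages are counted, the best bounds known to us come from two other approaches. The first is path following on the extensive formulation. Lee and Sidford [6] reduced its iteration count to the square root of the rank, up to logarithms; see [4] for a distributed version and [10] for a sharper barrier. For the extensive formulation the rank is in general still of order $n+K\hat n$. Dong, Lee and Ye [3] use tree structure to make the iterations cheaper, but not fewer. The second approach applies a cutting plane method [12] to the first stage and an interior point method to each scenario. It avoids $K$ but is linear in $n$. There are also parallel algorithms whose time is polylogarithmic in $K$, with an exponent that grows with the dimensions [2].

In this paper we obtain a square-root dependence on the dimension of every stage, with at most a polylogarithmic dependence on the number of equally likely scenarios. The table counts successive linear algebra steps when scenarios are processed in parallel. The number of stages $\tau$ is fixed, and logarithmic factors are omitted.

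| Method | Two stages | $\tau$ stages |
|---|---|---|
| Path following on the extensive form | $\sqrt{n+K\hat n}$ | $\sqrt{\text{total number of variables}}$ |
| Nested cutting planes, interior points in the last stage | $n\sqrt{\hat n}$ | $n_1\cdots n_{\tau-1}\sqrt{n_\tau}$ |
| This paper | $\sqrt{n\hat n}$ | $\sqrt{n_1\cdots n_\tau}$ |

More precisely, let $N=K(n+\hat n)$ and start from a centered point, as in [7]. Our algorithm takes $O(\sqrt{n\hat n}\,\ln^7N\,\ln(N\mu_0/\epsilon))$ steps in each scenario and $O(\sqrt n\,\ln^3N\,\ln(N\mu_0/\epsilon))$ steps in the first stage. Suppose instead that the data and the feasible sets are uniformly bounded and the feasible sets are uniformly strictly feasible, with constant $\iota$. Then no starting point is needed, and $O(\sqrt{n\hat n}\,\ln^8((n+\hat n)\iota/\epsilon))$ steps suffice for any $K$. This second bound also holds for continuous support if expectations can be evaluated. Both results extend to multistage problems on finite scenario trees. We keep the central path of [7] but replace its recentering procedure, so these are not bounds for the unmodified WBDA.

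The factor $K$ enters the analysis of [7] because averaging weakens self-concordance. We attach to each decision a matrix that describes a Gaussian perturbation, and we let later stages respond linearly to the perturbation. The Hessian of the resulting recourse function is then determined, up to logarithmic factors, by a part of its gradient. We call this property isotropy. It passes through expectation and partial minimization without loss, so one procedure can be used at every stage.

Several ingredients have precedents. Controlling a barrier through an ellipsoid and its log-determinant is central to [6; 10]. Zhen and den Hertog [14] used affine decision rules to inscribe ellipsoids in projections of polytopes. A Gaussian average minus a log-determinant is the objective of variational Gaussian approximation [9], and a cooling rate of order $1/\sqrt d$ in dimension $d$ appears in [5]. Our contribution is the isotropy property, its calculus, and the resulting nested algorithm.

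Section 2 gives the formulations and the algorithm. Section 3 bounds the derivatives of the smoothed barrier. Section 4 shows that the barrier recourse functions are isotropic. Section 5 states and proves the complexity theorems, and Section 6 discusses their limitations. Appendix A treats the scalar integrals.

## 2. Barrier Recourse Formulations

### 2.1 Assumptions and Notation

Consider a finite scenario tree with stages $1,\dots,\tau$, where $\tau\ge2$ and all leaves are in stage $\tau$. A node $\alpha$ has parent $\alpha^-$, children $\mathcal C(\alpha)$, and subtree $\mathcal T(\alpha)$, which contains $\alpha$. Its probability is $\pi_\alpha>0$. The root has probability one, and $\sum_{\gamma\in\mathcal C(\alpha)}\pi_\gamma=\pi_\alpha$ unless $\alpha$ is a leaf. The problem is

$$
\min\ \sum_\alpha\pi_\alpha p_\alpha^Ty_\alpha\quad\text{s.t.}\quad W_\alpha y_\alpha=h_\alpha-T_\alpha y_{\alpha^-},\quad y_\alpha\ge0\quad\text{for all }\alpha. \tag{2.1}
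$$

Terms involving the parent of the root are omitted. In stage $t$ we have $W_\alpha\in\mathbb R^{m_t\times n_t}$. Put

$$
d_t:=n_t-m_t,\qquad \bar n:=n_1+\dots+n_\tau,\qquad N:=\bar n/\min_\alpha\pi_\alpha .
$$

The finite-support setting of [7] has $\tau=2$, $n_1=n$, $n_2=\hat n$ and $N=K(n+\hat n)$.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius norm and inner product, $\|\cdot\|_2$ for the spectral norm, and $W^+$ for the pseudoinverse. Quotients of vectors are taken entrywise, and $e$ is the vector of ones. Let $\langle y,y'\rangle_\pi:=\sum_\alpha\pi_\alpha y_\alpha^Ty'_\alpha$, so that $\langle e,e\rangle_\pi=\bar n$. The symbol $\perp$ refers to this inner product. Let $\mathcal L$ be the solution space of the homogeneous equations in (2.1). All constants hidden in $O(\cdot)$ are absolute.

We use the following assumptions.

**A1** Each $W_\alpha$ has full row rank and each $d_t\ge1$. The feasible set is bounded and contains a positive point.

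**A2** There is a known $\iota\ge2$ such that $\|p_\alpha\|_1\le\iota$ and $\|W_\alpha^+T_\alpha\|_2\le\iota$ for every $\alpha$. Moreover, whenever the decisions at the proper ancestors of $\alpha$ satisfy their own constraints, the set $\{y\ge0: W_\alpha y=h_\alpha-T_\alpha y_{\alpha^-}\}$ lies in $[0,\iota]^{n_t}$ and contains a point $y\ge e/\iota$.

Assumption A1 holds throughout. Assumption A2 is a multistage version of the uniform bounds in [7, Assumption A3 and Section 4]. It is needed only for Theorem 5.2.

### 2.2 The Weighted Log-Barrier Problem

For $\mu>0$ let $y(\mu)$ minimize

$$
\sum_\alpha\pi_\alpha\Big(p_\alpha^Ty_\alpha-\mu\sum_j\ln y_{\alpha j}\Big) \tag{2.2}
$$

subject to the equations in (2.1). It is the positive feasible point that satisfies

$$
p-\mu e/y(\mu)\perp\mathcal L. \tag{2.3}
$$

We call a feasible $y$ *$\mu$-centered* if $y(\mu)/2\le y\le2y(\mu)$.

The starting points of [7], completed by their second-stage centers, are $\mu_0$-centered. Indeed, in that setting $K/\mu$ times (2.2) is standard self-concordant, and its Newton decrement is the proximity measure $\delta\le1/6$ of [7, Lemma 8.1]. The distance to the minimizer in the local norm is at most $\delta/(1-\delta)$ [8, Theorem 4.1.13]. This norm dominates the relative change of each coordinate.

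**Lemma 2.1**

*(i) The cost of a $\mu$-centered point exceeds the optimum of (2.1) by at most $2\bar n\mu$.*

*(ii) All entries of $y(\mu/N)/y(\mu)$ lie in $[1/(2N^2),\,2N]$.*

*(iii) Under A2, $1/y_{\alpha j}(\mu)\le\iota(\bar n+\tau\iota^2/\mu)$ for all $\alpha$ and $j$.*

**Proof.** If $y$ is $\mu$-centered and $y'$ is feasible, then (2.3) gives $\langle p,y-y'\rangle_\pi=\mu\langle e/y(\mu),y-y'\rangle_\pi\le2\bar n\mu$. This proves (i).

For (ii) put $\mu'=\mu/N$, $y=y(\mu)$ and $y'=y(\mu')$. By (2.3), $\mu e/y-\mu'e/y'$ is orthogonal to $y'-y$. Hence

$$
\mu\langle e,y'/y\rangle_\pi+\mu'\langle e,y/y'\rangle_\pi=(\mu+\mu')\bar n\le2\mu\bar n .
$$

All terms on the left are positive, and (ii) follows by keeping one at a time.

Part (iii) follows the argument of [7, Lemma 2.1]. Let $y=y(\mu)$. By A2 there is a feasible $\hat y$ that agrees with $y$ outside $\mathcal T(\alpha)$ and has entries at least $1/\iota$ on $\mathcal T(\alpha)$. Applying (2.3) to $\hat y-y$ gives

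$$
\mu\sum_{\gamma\in\mathcal T(\alpha)}\pi_\gamma\, e^T(\hat y_\gamma/y_\gamma)\le\pi_\alpha(\mu\bar n+\tau\iota^2).
$$

Now keep only the term with index $(\alpha,j)$. □

### 2.3 A Normal Form for the Centering Problem

We parametrize the equations by vectors $u_\alpha\in\mathbb R^{d_t}$. We write $u_{[\alpha]}$ for the stack of these vectors along the path from the root to $\alpha$.

**Definition 2.1** *A normal form of size $M\ge\bar n$ for the parameter $\mu$ consists of a positive rescaling of the variables and of data $b_\alpha,Z_\alpha,f_\alpha$ such that, in the rescaled variables:*

*(N1) The solutions of the equations in (2.1) are exactly the points $y_\alpha=b_\alpha+Z_\alpha u_{[\alpha]}$, and $f-p/\mu\perp\mathcal L$.*

*(N2) $\|b_\alpha\|,\|Z_\alpha\|_2,\|f_\alpha\|\le M$, and all entries of $y(\mu)$ lie in $[1/M,M]$.*

*(N3) If $u$ vanishes outside $\mathcal T(\alpha)$, then $\sum_{\gamma\in\mathcal T(\alpha)}(\pi_\gamma/\pi_\alpha)\|Z_\gamma u_{[\gamma]}\|^2\ge\|u_\alpha\|^2$.*

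Rescaling changes (2.2) only by a constant, so it preserves the central path. By a *factorization sweep* we mean one backward and one forward pass through the tree, with a constant number of matrix factorizations and products at each node.

**Lemma 2.2** *One factorization sweep produces a normal form in each of the following cases.*

*(i) Given a $\mu$-centered point, it produces one of size $4N^2$ for the parameter $\mu/N$.*

*(ii) Under A2, it produces one of size $(\bar n\iota)^{O(\tau)}/\mu$ for any parameter $\mu\le1$.*

**Proof.** (i) Rescale so that the given point is $e$, and put $b=e$. Working from the leaves to the root, compute

$$
H_\alpha=I+\sum_{\gamma\in\mathcal C(\alpha)}\frac{\pi_\gamma}{\pi_\alpha}B_\gamma^TH_\gamma B_\gamma,\qquad
B_\alpha=-H_\alpha^{-1}W_\alpha^T(W_\alpha H_\alpha^{-1}W_\alpha^T)^{-1}T_\alpha ,
$$

and a basis $Q_\alpha$ of $\ker W_\alpha$ with $Q_\alpha^TH_\alpha Q_\alpha=I$. Since $W_\alpha B_\alpha=-T_\alpha$, the recursion

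$$
\ell_\alpha=B_\alpha\ell_{\alpha^-}+Q_\alpha u_\alpha=:Z_\alpha u_{[\alpha]} \tag{2.4}
$$

parametrizes $\mathcal L$. Since $Q_\alpha^TH_\alpha B_\alpha=0$,

$$
\ell_\alpha^TH_\alpha\ell_\alpha=\|u_\alpha\|^2+\ell_{\alpha^-}^TB_\alpha^TH_\alpha B_\alpha\ell_{\alpha^-}.
$$

Multiply by $\pi_\alpha$, sum over $\alpha$, and substitute the definition of $H_\alpha$ on the left. The terms containing $B$ cancel, leaving $\|\ell\|_\pi=\|u\|_\pi$. This identity gives (N3). Applied to $u$ supported on the path to $\alpha$, it also gives $\|Z_\alpha\|_2^2\le1/\pi_\alpha\le N$.

Let $f$ be the orthogonal projection of $Np/\mu$ onto $\mathcal L$. It is computed by applying the adjoint of the isometry (2.4) and then (2.4) itself. By (2.3), $f$ is also the projection of $Ne/y(\mu)$. Hence $\|f\|_\pi\le2N\sqrt{\bar n}$ and $\|f_\alpha\|\le2N^{3/2}$. Finally, Lemma 2.1(ii) puts the entries of $y(\mu/N)$ in $[1/(4N^2),4N]$.

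(ii) Do not rescale. Use (2.4) with $B_\alpha=-W_\alpha^+T_\alpha$ and an orthonormal basis $Q_\alpha$ of $\ker W_\alpha$. Put $b_\alpha=W_\alpha^+h_\alpha+B_\alpha b_{\alpha^-}$ and $f=p/\mu$. The term $\gamma=\alpha$ alone gives (N3). Substituting any feasible point into the equations shows that $\|W_\alpha^+h_\alpha\|\le\sqrt{\bar n}\,\iota(1+\iota)$. Together with $\|B_\alpha\|_2\le\iota$ and Lemma 2.1(iii), this gives (N2). □

### 2.4 The Smoothed Barrier Recourse Functions

Fix a normal form of size $M$, and note that $M\ge2$. Put

$$
\Lambda:=18\ln M,\qquad L:=24\Lambda,\qquad\Gamma:=10^4M^5 .
$$

Let $g(y)=-\ln y$ on $[1/M,M]$, and extend $g$ to $\mathbb R$ by its second-order Taylor polynomials at the two endpoints. Then $g''$ is continuous and nonincreasing, with values in $[M^{-2},M^2]$. By (2.3), (N1) and (N2), the point $y(\mu)$ is the unique minimizer of the strictly convex function

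$$
\sum_\alpha\pi_\alpha\Big(f_\alpha^Ty_\alpha+\sum_jg(y_{\alpha j})\Big) \tag{2.5}
$$

subject to the equations in (2.1).

For $y\in\mathbb R$ and a vector $v$ of any length, define

$$
\psi(y,v):=\mathbb E\,g\big(y+\Lambda^{-1/2}v^T\zeta\big),
$$

where $\zeta$ is a standard Gaussian vector. This depends on $v$ only through $\|v\|$, and $\psi(y,0)=g(y)$.

We now replace each $u_\alpha$ by a matrix with $k\ge1$ columns. The first column is the decision, and the others are its responses to Gaussian perturbations. Let $X$ be the matrix at $\alpha$, and let $U$ be the stack of the matrices at its proper ancestors. At the root, $U$ has no rows. Write

$$
[y,V]=[b_\alpha,0]+Z_\alpha\begin{bmatrix}U\\X\end{bmatrix},
$$

and let $v_j^T$ be row $j$ of $V$. Define recursively

$$
F_\alpha(U;X):=f_\alpha^Ty+\sum_j\psi(y_j,v_j)+\sum_{\gamma\in\mathcal C(\alpha)}\frac{\pi_\gamma}{\pi_\alpha}\,\rho_\gamma\!\left(\begin{bmatrix}U\\X\end{bmatrix}\right),\qquad
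\rho_\alpha(U):=\min_XF_\alpha(U;X). \tag{2.6}
$$

Theorem 4.1 shows that the minimizer $X_\alpha(U)$ exists and is unique. For $k=1$, (2.6) is exactly the dynamic programming recursion for (2.5).

### 2.5 A Nested Weighted Barrier Decomposition Algorithm

The following procedure approximates $X_\alpha(U)$ and $\nabla\rho_\alpha(U)$. Let $\alpha$ be in stage $t$, let $d=d_t$, and let $U$ have $k$ columns. The procedure uses a number $R\ge\max\{\varepsilon,\|X_\alpha(U)\|\}$, which is specified in the proof of Proposition 5.2. It appends $d$ columns and works with

$$
F(X):=R^{-2}F_\alpha([U,0];RX),\qquad X=[Y,E]\in\mathbb R^{d\times(k+d)}, \tag{2.7}
$$

where $E$ is square. Put $J:=[0,I]$ and

$$
\beta:=\frac1{16L},\quad\theta:=\frac1{4L},\quad\kappa:=\frac1{2560L^3\sqrt d},\quad
\varepsilon_0:=\frac{\varepsilon}{2\Gamma R},\quad\varepsilon_1:=\frac{\varepsilon_0}{4000L^4\Gamma^2\sqrt d}.
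$$

**Procedure Recourse$(\alpha,U,\varepsilon)$.**

*Initialization.* Set $X=J$ and $\omega=\beta/(2\Gamma\sqrt d)$.

*Step 1.* While $\omega<49dL\Gamma^3/\varepsilon_0^2$, do the following.

1.1. Call Recourse at every child in parallel, with the stack of $[U,0]$ and $RX$ as argument and with tolerance $R\varepsilon_1$. From the returned gradients and (2.6), form an estimate $\hat\nabla$ of $\nabla F(X)$.

1.2. Compute $\hat G=E^T(\omega\hat\nabla+X)-J$, and replace its last $d\times d$ block by the symmetric part of that block.

1.3. Set $X\leftarrow X-\theta E\hat G$ and $\omega\leftarrow(1+\kappa)\omega$.

*Step 2.* Estimate $\nabla_UF_\alpha(U;RY)$, calling the children with tolerance $\varepsilon/2$. Return $RY$ and this estimate.

A *step* at a node is one execution of 1.1–1.3 or of Step 2, excluding the work done by its children. It consists of a weighted sum of the children's gradients, a constant number of matrix products of order $O(\bar n)$, and the $2n_t$ one-dimensional integrals in (3.1). We work in real arithmetic and count each such integral as one operation. Appendix A shows how to replace the integrals by quadrature.

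To *center*, we call Recourse at the root with $k=1$ and obtain its decision. We then move forward through the stages, calling Recourse with $k=1$ at each node and passing the decisions already computed for its ancestors. The output is $\hat y_\alpha=b_\alpha+Z_\alpha\hat u_{[\alpha]}$.

## 3. Derivatives of the Smoothed Barrier

Since $g''$ is bounded and continuous, $\psi$ is twice continuously differentiable. Put $r=\Lambda^{-1/2}\|v\|$, and let $z$ be a standard Gaussian scalar with density $\varphi$. Gaussian integration by parts gives

$$
\partial_y\psi=\mathbb E\,g'(y+rz),\qquad\nabla_v\psi=s\,v,\qquad\text{where}\quad s:=\Lambda^{-1}\mathbb E\,g''(y+rz). \tag{3.1}
$$

In particular $M^{-2}\le\Lambda s\le M^2$. The next lemma shows that $s$ controls the whole Hessian. The lower bound uses the monotonicity of $g''$.

**Lemma 3.1** *At every $(y,v)$ we have $L^{-1}sI\preceq\nabla^2\psi(y,v)\preceq LsI$.*

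**Proof.** If $v$ has no components, then $\nabla^2\psi=\Lambda s$ and the claim holds. Otherwise choose a unit vector $\hat v$ with $v=\|v\|\hat v$. Write a direction as $(a,w)$, where $w=w_1\hat v+w_\perp$ and $\hat v^Tw_\perp=0$. The Gaussians $\hat v^T\zeta$ and $w_\perp^T\zeta$ are independent, so

$$
\nabla^2\psi[(a,w),(a,w)]=s\Big(\int(\sqrt\Lambda\,a+w_1z)^2q(z)\,dz+\|w_\perp\|^2\Big). \tag{3.2}
$$

Here $q=\chi\varphi$ is a probability density, with $\chi(z):=g''(y+rz)/(\Lambda s)$. The function $\chi$ is nonincreasing and at most $M^4$. Let $q_1$ and $q_2$ be the first two moments of $q$. By Jensen's inequality,

$$
\exp(q_2/4)\le\int\exp(z^2/4)\,q(z)\,dz\le\sqrt2\,M^4,\qquad\text{so}\qquad q_2\le\Lambda .
$$

Since $\varphi(z)=\int_{-\infty}^z(-x)\varphi(x)\,dx$ and $\chi$ is nonincreasing,

$$
q(z)\le\chi(z)\int_{-\infty}^z|x|\varphi(x)\,dx\le\int_{-\infty}^z|x|\,q(x)\,dx\le\sqrt\Lambda .
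$$

An interval of radius $x$ therefore has $q$-probability at most $2\sqrt\Lambda\,x$. Consequently

$$
q_2-q_1^2\ge\int_0^{1/(2\sqrt\Lambda)}2x\,(1-2\sqrt\Lambda\,x)\,dx=\frac1{12\Lambda}.
$$

The integral in (3.2) is a quadratic form in $(a,w_1)$. Its trace is $\Lambda+q_2\le2\Lambda$ and its determinant is $\Lambda(q_2-q_1^2)\ge1/12$. Its eigenvalues thus lie in $[1/(24\Lambda),2\Lambda]$, which proves the lemma. □

## 4. Isotropy of the Expected Barrier Recourse Function

### 4.1 Isotropic Functions

**Definition 4.1** *A twice continuously differentiable function $F$ of a matrix $X$ is isotropic if there are symmetric matrices $S(X)\succeq0$, called its metric, such that:*

*(I1) $\nabla F(X)$ and $S(X)X$ agree in every column except possibly the first.*

*(I2) $L^{-1}\langle\Delta,S(X)\Delta\rangle\le\nabla^2F(X)[\Delta,\Delta]\le L\langle\Delta,S(X)\Delta\rangle$ for all $\Delta$.*

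By (3.1) and Lemma 3.1, $\psi$ is an isotropic function of the row $[y,v^T]$, with metric $s$. None of the following operations changes the constant $L$.

**Lemma 4.1**

*(i) A nonnegative combination of isotropic functions is isotropic, and its metric is the same combination of their metrics. An affine function of the first column is isotropic with metric zero.*

*(ii) If $F$ is isotropic with metric $S$, then $X\mapsto F([b,0]+ZX)$ is isotropic with metric $Z^TSZ$.*

*(iii) Let $F$ be isotropic. Split the rows of its argument into $U$ and $X$, and partition $S$ accordingly. If $S_{22}\succeq cI$ everywhere for some $c>0$, then $\rho(U)=\min_XF(U;X)$ is isotropic. Its metric is $S_{11}-S_{12}S_{22}^{-1}S_{21}$, evaluated at the unique minimizer.*

**Proof.** Parts (i) and (ii) follow from linearity and the chain rule.

In (iii), $F$ is strongly convex in $X$ by (I2). The minimizer is therefore unique, and it is continuously differentiable in $U$ by the implicit function theorem. At the minimizer $\nabla\rho=\nabla_UF$. Thus $\rho$ is twice continuously differentiable, and its Hessian is a Schur complement:

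$$
\nabla^2\rho[\Delta,\Delta]=\min_{\Delta'}\nabla^2F[(\Delta;\Delta'),(\Delta;\Delta')].
$$

Minimizing all three expressions in (I2) over $\Delta'$ proves (I2) for $\rho$.

Let $u$ and $x$ be corresponding columns of $U$ and of the minimizer, other than the first. By (I1), optimality gives $S_{21}u+S_{22}x=0$. The corresponding column of $\nabla\rho$ is $S_{11}u+S_{12}x=(S_{11}-S_{12}S_{22}^{-1}S_{21})u$. This is (I1) for $\rho$. □

### 4.2 Properties of the Recourse Functions

**Theorem 4.1** *For every node $\alpha$ and every number of columns:*

*(i) $F_\alpha$ and $\rho_\alpha$ are isotropic, and $X_\alpha(U)$ exists and is unique.*

*(ii) $0\preceq\nabla^2F_\alpha\preceq\Gamma I$, $\ \nabla_X^2F_\alpha\succeq\Gamma^{-1}I$, and $\|\nabla F_\alpha(0)\|\le M^{O(\tau)}$.*

*(iii) $X_\alpha([U,0])=[X_\alpha(U),0]$ and $\rho_\alpha([U,0])=\rho_\alpha(U)$.*

**Proof.** We use backward induction on the stage $t$ of $\alpha$. We add to the induction hypothesis that the metric $S_\alpha$ of $F_\alpha$ satisfies

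$$
\frac1{\Lambda M^2}\min_{u:\,u_{[\alpha]}=a}\ \sum_{\gamma\in\mathcal T(\alpha)}\frac{\pi_\gamma}{\pi_\alpha}\|Z_\gamma u_{[\gamma]}\|^2\ \le\ a^TS_\alpha a\ \le\ (\tau-t+1)\frac{M^4}{\Lambda}\|a\|^2 \tag{4.1}
$$

for every vector $a$.

By Lemma 4.1(i)–(ii), $F_\alpha$ is isotropic. Its metric is $Z_\alpha^T\mathrm{diag}(s_j)Z_\alpha$ plus, unless $\alpha$ is a leaf, a convex combination of the metrics of the $\rho_\gamma$. The quadratic form of the metric of $\rho_\gamma$ is obtained by minimizing that of $S_\gamma$ over $u_\gamma$. Hence (4.1) for the children, the bounds $M^{-2}\le\Lambda s_j\le M^2$, and (N2) give (4.1) for $\alpha$.

By (4.1) and (N3), $(S_\alpha)_{22}\succeq I/(\Lambda M^2)$. Lemma 4.1(iii) now gives (i). The Hessian bounds in (ii) follow from (I2), because $24\tau M^4\le\Gamma$ and $L\Lambda M^2\le\Gamma$. They imply

$$
\|X_\alpha(0)\|\le\Gamma\|\nabla F_\alpha(0)\|,\qquad\|X_\alpha(U)-X_\alpha(U')\|\le\Gamma^2\|U-U'\|. \tag{4.2}
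$$

Thus $\|\nabla\rho_\alpha(0)\|\le(1+\Gamma^2)\|\nabla F_\alpha(0)\|$. The first two terms of $F_\alpha$ in (2.6) have a gradient of norm $M^{O(1)}$ at zero. The gradient bound therefore grows by a factor $M^{O(1)}$ per stage, which completes (ii).

For (iii), the relation $S_{21}u+S_{22}x=0$ shows that the minimizer vanishes in each appended zero column. By induction, and because $\psi$ depends on $v$ only through $\|v\|$, we have $F_\alpha([U,0];[X,0])=F_\alpha(U;X)$. The two facts together prove (iii). □

## 5. Convergence Analysis for the Nested Algorithm

The next two theorems are the main results. In both, $C$ is an absolute constant. Nodes in the same stage work simultaneously, so the number of successive steps of the whole algorithm is at most twice the bound for $t=\tau$.

**Theorem 5.1** *Assume A1. Let a $\mu_0$-centered point be given, and let $0<\epsilon\le\mu_0$. Repeatedly dividing $\mu$ by $N$ and centering produces a feasible point of (2.1) whose cost is within $\epsilon$ of the optimum. Each node in stage $t$ performs at most*

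$$
(C\tau)^t\,\sqrt{d_1\cdots d_t}\ (\ln N)^{4t-1}\,\ln(N\mu_0/\epsilon)
$$

*steps. In addition there are $O(\ln(N\mu_0/\epsilon)/\ln N)$ factorization sweeps.*

**Theorem 5.2** *Assume A1 and A2, and let $0<\epsilon\le1$. One factorization sweep and one centering, with no starting point, produce a feasible point of (2.1) whose cost is within $\epsilon$ of the optimum. Each node in stage $t$ performs at most*

$$
\sqrt{d_1\cdots d_t}\ \big(C\tau^5\ln^4(\bar n\iota/\epsilon)\big)^t
$$

*steps, whatever the number of nodes and their probabilities. For $\tau=2$ the same holds for any distribution of the second-stage data, provided the assumptions hold for every realization with the same $\iota$ and the expectation of the returned gradients can be evaluated.*

We first analyze one call of Recourse. We then account for the nesting, and finally prove the two theorems.

### 5.1 Complexity at a Single Node

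Let $F$ be the function (2.7). For a matrix $D$ of the same shape as $X=[Y,E]$, let $D_E$ denote its last $d\times d$ block. Let $S(X)$ be the block $(S_\alpha)_{22}$ at the point $([U,0];RX)$. The last $d$ columns of $[U,0]$ vanish. Theorem 4.1 therefore shows that $F$ and $S$ satisfy (I2), and that

$$
\nabla_EF=SE,\qquad\Gamma^{-1}I\preceq\nabla^2F\preceq\Gamma I,\qquad(L\Gamma)^{-1}I\preceq S\preceq L\Gamma I. \tag{5.1}
$$

The minimizer of $F$ is $X^*=[X_\alpha(U)/R,\,0]$, and $\|X^*\|\le1$. Define

$$
\Phi_\omega(X):=\omega F(X)+\tfrac12\|X\|^2,\qquad S_\omega:=\omega S+I,\qquad G_\omega(X):=E^T\nabla\Phi_\omega(X)-J .
$$

The pair $(\Phi_\omega,S_\omega)$ also satisfies (I2), and $\nabla_E\Phi_\omega=S_\omega E$. In particular $(G_\omega)_E=E^TS_\omega E-I$ is symmetric. The equation $G_\omega=0$ is the stationarity condition for $\Phi_\omega-\ln|\det E|$, and we use $\|G_\omega\|$ as the proximity measure.

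**Lemma 5.1** *Let $G=G_\omega(X)$ satisfy $\|G\|\le\beta$. Suppose that $\|\hat G-G\|\le\eta\le\beta$ and that $\hat G_E$ is symmetric. Then*

$$
\|G_\omega(X-\theta E\hat G)\|\le\Big(1-\frac1{16L^2}\Big)\|G\|+\eta .
$$

**Proof.** Put $D=-\theta\hat G$, so that $\|D\|\le2\theta\beta=\beta/(2L)$. For $\lambda\in[0,1]$ let

$$
X_\lambda=X+\lambda ED,\qquad A_\lambda=E^TS_\omega(X_\lambda)E,\qquad P_\lambda=E^T\nabla\Phi_\omega(X_\lambda).
$$

The last block of $X_\lambda$ is $E(I+\lambda D_E)$, and therefore

$$
(P_\lambda)_E=A_\lambda(I+\lambda D_E). \tag{5.2}
$$

In particular $A_\lambda$ is continuous in $\lambda$. Moreover $dP_\lambda/d\lambda=\mathcal H_\lambda D$, where $\mathcal H_\lambda$ is the self-adjoint operator with quadratic form $\Delta\mapsto\nabla^2\Phi_\omega(X_\lambda)[E\Delta,E\Delta]$. By (I2), the spectrum of $\mathcal H_\lambda$ lies in $[1/(2L),3L/2]$ whenever $\|A_\lambda-I\|_2\le1/2$.

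This condition holds at $\lambda=0$. If it holds on $[0,\lambda]$, then

$$
\|P_\lambda-J\|\le\beta+\tfrac32L\|D\|\le2\beta, \tag{5.3}
$$

and (5.2) gives $\|A_\lambda-I\|_2\le2\beta+\frac32\|D\|\le3\beta<1/2$. By continuity, the condition and (5.3) hold on all of $[0,1]$.

Let $\mathcal H=\int_0^1\mathcal H_\lambda\,d\lambda$, so that $P_1-J=G+\mathcal HD$. Let $\Pi$ be the orthogonal projection $D\mapsto[0,D_E]$. Since $D_E$ is symmetric,

$$
G_\omega(X_1)=(I+D_E)P_1-J=G-\theta(\mathcal H+\Pi)\hat G+D_E(P_1-J).
$$

The operator $\theta(\mathcal H+\Pi)$ is self-adjoint, with spectrum in $[1/(8L^2),1/2]$. By (5.3), the last term has norm at most $2\beta\theta(\|G\|+\eta)$. Hence

$$
\|G_\omega(X_1)\|\le\Big(1-\frac1{8L^2}\Big)\|G\|+\frac\eta2+\frac{\|G\|+\eta}{32L^2},
$$

which implies the claim. □

**Lemma 5.2** *If $\|G_\omega(X)\|\le\beta$, then:*

*(i) $\|E\|_2\le1.1\min\{1,\sqrt{L\Gamma/\omega}\}$ and $\|X\|\le3\sqrt d$.*

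*(ii) $\|G_{(1+\kappa)\omega}(X)-G_\omega(X)\|\le5\kappa\sqrt d$.*

*(iii) If $\omega\ge1$, then $\|X-X^*\|\le7\sqrt{dL\Gamma^3/\omega}$.*

**Proof.** We have $(1-\beta)I\preceq E^TS_\omega E\preceq(1+\beta)I$. Together with (5.1), this gives the bound on $\|E\|_2$.

To bound $X$, keep $\omega$ fixed and iterate the step of Lemma 5.1 with $\eta=0$, starting from $X$. The total distance traveled is at most $1.1\,\theta\beta\cdot16L^2<1$. The iterates therefore converge to a point $\bar X=[\bar Y,\bar E]$ with $G_\omega(\bar X)=0$. There $\bar E$ is invertible and $\nabla\Phi_\omega(\bar X)=[0,\bar E^{-T}]$. Since $F$ is convex and $X^*_E=0$,

$$
0\le\omega\langle\nabla F(\bar X),\bar X-X^*\rangle=d-\langle\bar X,\bar X-X^*\rangle .
$$

Thus $\|\bar X\|^2\le d+\|\bar X\|$. It follows that $\|\bar X\|\le\sqrt d+1$ and $\|X\|\le\sqrt d+2\le3\sqrt d$.

The difference in (ii) equals $\kappa\,(G_\omega(X)+J-E^TX)$. By (i), its norm is at most $\kappa(\beta+\sqrt d+3.3\sqrt d)\le5\kappa\sqrt d$.

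For (iii), the bound $S_\omega\preceq2\omega L\Gamma I$ gives $\|E^{-1}\|_2\le2\sqrt{\omega L\Gamma}$. Therefore

$$
\omega\|\nabla F(X)\|=\|E^{-T}(G_\omega(X)+J)-X\|\le4\sqrt{d\omega L\Gamma}+3\sqrt d\le7\sqrt{d\omega L\Gamma}.
$$

Strong convexity gives $\|X-X^*\|\le\Gamma\|\nabla F(X)\|$, and (iii) follows. □

**Proposition 5.1** *Suppose that the children of $\alpha$ return gradients within the requested tolerances. Then Recourse$(\alpha,U,\varepsilon)$ returns $X_\alpha(U)$ and $\nabla\rho_\alpha(U)$, each with error at most $\varepsilon$. It performs $O(L^3\sqrt d\,\ln(dL\Gamma R/\varepsilon))$ steps, and all its iterates satisfy $\|X\|\le3\sqrt d$.*

**Proof.** We show that $\|G_\omega(X)\|\le\beta$ whenever the loop condition is tested. Initially $G_\omega(J)=\omega\nabla F(J)$, and its norm is at most $\omega\Gamma(\sqrt d+1)\le\beta$.

The errors of the children enter (2.6) through a convex combination. Hence $\|\hat\nabla-\nabla F(X)\|\le\varepsilon_1$, regardless of the number of children. Symmetrizing the last block of $\hat G$ does not increase its error, because $(G_\omega)_E$ is symmetric. Inside the loop, Lemma 5.2(i) and the loop condition give

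$$
\|\hat G-G_\omega(X)\|\le\omega\|E\|_2\,\varepsilon_1\le7.7\,L\Gamma^2\sqrt d\ \frac{\varepsilon_1}{\varepsilon_0}\le\frac1{512L^3}.
$$

By Lemma 5.1, after $X$ is updated the proximity is at most

$$
\beta-\frac1{256L^3}+\frac1{512L^3}=\beta-\frac1{512L^3}.
$$

By Lemma 5.2(ii), updating $\omega$ adds at most $5\kappa\sqrt d=1/(512L^3)$. This proves the invariant, and Lemma 5.2(i) then bounds the iterates.

At termination, Lemma 5.2(iii) gives $\|X-X^*\|\le\varepsilon_0$. Thus $\|RY-X_\alpha(U)\|\le\varepsilon/(2\Gamma)$. Since $\nabla\rho_\alpha(U)=\nabla_UF_\alpha(U;X_\alpha(U))$ and $\nabla F_\alpha$ is $\Gamma$-Lipschitz, the returned gradient has error at most $\varepsilon/2+\varepsilon/2$. The step count follows from the initial and final values of $\omega$ and its growth factor $1+\kappa$. □

### 5.2 Complexity of Centering

**Proposition 5.2** *Given a normal form of size $M$ for $\mu$, centering with tolerance $\varepsilon=(2+\Gamma^2)^{-\tau}/(2M^2)$ produces a $\mu$-centered point. Each node in stage $t$ performs at most $(C\tau\ln^4M)^t\sqrt{d_1\cdots d_t}$ steps.*

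**Proof.** Let $\bar g=M^{O(\tau)}$, with $\bar g\ge1$, be the bound on $\|\nabla F_\alpha(0)\|$ from Theorem 4.1. Define

$$
r_1=0,\qquad R_t=\Gamma\bar g+\Gamma^2r_t,\qquad r_{t+1}=r_t+3\sqrt{d_t}\,R_t ,
$$

and use $R=R_t$ in every call in stage $t$. If $\|U\|\le r_t$, then $\|X_\alpha(U)\|\le R_t$ by (4.2).

We claim that every call in stage $t$ with $\|U\|\le r_t$ and tolerance at most one is correct. This follows by backward induction on $t$. As long as the invariant in Proposition 5.1 holds, the arguments passed to the children have norm at most $r_{t+1}$. The children therefore answer correctly, and the invariant is preserved. The arguments used in the forward pass obey the same bounds.

From one stage to the next, the radius grows and the tolerance shrinks by factors of at most $M^{O(1)}$. Hence $\ln(dL\Gamma R/\varepsilon')=O(\tau\ln M)$ in every call, where $\varepsilon'$ is the tolerance of that call. By Proposition 5.1, a call in stage $t$ takes at most $\nu_t:=C_0\tau\sqrt{d_t}\,\ln^4M$ steps, where the absolute constant $C_0$ is chosen so that also $\nu_t\ge2$. Each step calls each child once, and the forward pass starts one call at each node. A node in stage $t$ thus performs at most

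$$
\sum_{i=1}^t\nu_i\nu_{i+1}\cdots\nu_t\le2\nu_1\cdots\nu_t
$$

steps.

Let $u^*$ correspond to $y(\mu)$, so that $u_\alpha^*=X_\alpha(u^*_{[\alpha^-]})$. By (4.2),

$$
\|\hat u_{[\alpha]}-u^*_{[\alpha]}\|\le(1+\Gamma^2)\|\hat u_{[\alpha^-]}-u^*_{[\alpha^-]}\|+\varepsilon .
$$

This error is therefore at most $(2+\Gamma^2)^\tau\varepsilon$, and so $\|\hat y_\alpha-y_\alpha(\mu)\|\le1/(2M)$. The point $\hat y$ satisfies the equations exactly by (N1). The entries of $y(\mu)$ are at least $1/M$, so $\hat y$ is $\mu$-centered. □

### 5.3 Proofs of the Main Theorems

**Proof of Theorem 5.1.** Lemma 2.2(i) and Proposition 5.2, with $M=4N^2$, turn a $\mu$-centered point into a $(\mu/N)$-centered point. By Lemma 2.1(i) we may stop when $\mu\le\epsilon/(2\bar n)$. The number of reductions is

$$
\left\lceil\frac{\ln(2\bar n\mu_0/\epsilon)}{\ln N}\right\rceil\le\frac{3\ln(N\mu_0/\epsilon)}{\ln N}.
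$$

Multiplying this by the bound in Proposition 5.2 proves the theorem. □

**Proof of Theorem 5.2.** Take $\mu=\epsilon/(2\bar n)$. Lemma 2.2(ii) gives a normal form with $\ln M=O(\tau\ln(\bar n\iota/\epsilon))$. For finite trees, the theorem now follows from Proposition 5.2 and Lemma 2.1(i).

Now let $\tau=2$ with a general distribution, and replace weighted sums over the leaves by expectations. Choose the bases $Q_\alpha$ measurably, for example by Gram–Schmidt. All quantities at the leaves are then measurable functions of the data.

For each feasible first-stage decision, every second-stage center $y_\alpha$ exists. It obeys the bound of Lemma 2.1(iii), whose proof at a leaf involves that leaf only. The gradient of the second-stage barrier value with respect to the first-stage decision is $B_\alpha^T(p_\alpha-\mu e/y_\alpha)$, and so it is uniformly bounded. The first-stage barrier problem therefore has a minimizer, and differentiation under the expectation gives (2.3). Lemma 2.1(i), Lemma 2.1(iii) and Lemma 2.2(ii) follow as before. Condition (N3) uses only the term of the node itself.

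At the leaves, the Hessians and metrics of the functions $\rho_\alpha$ are uniformly bounded, as are their gradients at zero. By dominated convergence, $\mathbb E\rho_\alpha$ is twice continuously differentiable and isotropic, and its metric is the expected metric. Theorem 4.1 and Propositions 5.1–5.2 therefore hold with the same proofs. □

## 6. Concluding Remarks

We have shown that the weighted central path of [7] can be followed without a moment assumption and without exact recourse solutions. From a centered point, and with equally likely scenarios, the total number of successive steps is $\sqrt{n\hat n}$ times logarithmic factors. For a fixed number of stages it is $\sqrt{n_1\cdots n_\tau}$ times logarithmic factors. Under A2 the number of scenarios disappears from the step count, at the price of a higher power of $\ln(1/\epsilon)$. It still enters the cost of a step through the weighted sum over the children.

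The constants and the powers of the logarithms are large, and we make no claim about practical performance. For two stages the total step count improves on the extensive formulation only when $K$ exceeds $n$ by a polylogarithmic factor. The analysis allows inexact gradients but is carried out in real arithmetic. We have not proved a lower bound, so it remains to be decided whether the product of the stage dimensions is necessary.

## Appendix

### A Evaluation of the Scalar Integrals

If the tolerances passed to the children are halved, the other half of each error allowance is available for the integrals (3.1). By the proof of Proposition 5.2, their arguments satisfy $|y|,r\le M^{O(\tau)}$, and an absolute accuracy of $M^{-O(\tau)}$ suffices.

The case $r=0$ needs no integration. For $r>0$, the Gaussian tail bound allows us to restrict the range to $|z|=O(\sqrt{\tau\ln M})$. Cut this range at the integers and at the points where $y+rz$ equals $M$ or one of the numbers $2^i/M\in[1/M,M]$. This gives $O(\tau\ln M)$ intervals. On each of them the integrand is $\varphi(z)$ times either a polynomial of degree at most one or a multiple of $(y+rz)^{-1}$ or $(y+rz)^{-2}$. In the latter case the pole is at least one interval length away.

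After the interval is mapped to $[-1,1]$, the integrand is analytic inside the ellipse with foci $\pm1$ and semiaxis sum $2$, and it is bounded there by some $B=M^{O(\tau)}$. For such a function, Gauss quadrature with $m$ nodes has error $O(B\,4^{-m})$ [11, Theorem 4.5]. Each integral can therefore be replaced by $O(\tau^2\ln^2M)$ evaluations of elementary functions, which can be carried out in parallel.
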